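# FINITE BI-LIPSCHITZ PARAMETERIZATION OF HÖLDERIAN STABLE SOLUTIONS OF TAME COMPOSITE PROBLEMS WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite dimensional problem of minimizing $h(c(x,p))$ in $x$, where $h$ is lower semicontinuous and definable in an o-minimal structure, $c$ is an arbitrary $C^q$ mapping with $q$ an integer, and the standard qualification condition holds. Under a uniform $q$-order growth condition, we prove that the graph of the solution mapping is locally a finite union of bi-Lipschitz images of compact subsets of $\mathbb R^k$, where $k$ is its topological dimension. Minimizers need not be unique, and the number of parameters is arbitrary. In particular, for such problems a fully Hölderian stable minimum becomes Lipschitz after the parameter set is split into finitely many pieces and each piece is reparameterized. The result follows from a structure theorem for smooth systems with a Hölder error bound. For $q\ge2$, both theorems fail when $C^q$ is replaced by $C^{q-1,1}$.

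**Key words.** fully Hölderian stable minimum, uniform Hölder growth condition, Hölder error bound, o-minimal structure, rectifiability

**AMS subject classifications.** 90C31, 49J53, 28A75, 03C64

## 1. Introduction

For a proper lower semicontinuous function $f:\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$, consider the problem

$$\mathcal P(u,p)\qquad \min\ f(x,p)-\langle u,x\rangle\ \text{ over } x\in B(\bar x,r),$$

and let $M_r(u,p)$ be its solution set. Levy, Poliquin, and Rockafellar [10] characterized the Lipschitz continuity of $M_r$ under prox-regularity and a constraint qualification. Lipschitz continuity can fail even for strongly convex quadratic programs (Robinson [18]), and Mordukhovich and Nghia [12] studied stability with exponent $1/2$ in $p$. Zheng, Zhu, and Ng [23] treated general exponents. In their terminology, *$f$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar u,\bar p)$ if, for some $r,L>0$, the mapping $M_r$ is single valued near $(\bar u,\bar p)$, takes the value $\bar x$ at that point, and satisfies*

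$$|x_1-x_2|^q\le L\big(|u_1-u_2|\,|x_1-x_2|+|p_1-p_2|^s\big),\qquad x_i=M_r(u_i,p_i). \tag{1.1}$$

For $q>1$, under prox-regularity and a constraint qualification of order $s$, they proved that this is equivalent to a uniform $q$-order growth condition.

These results leave open how much of Lipschitz stability is actually lost. A Hölder mapping can send a segment onto a fractal curve, and Example 4.2 shows that a fully stable minimum can do so. Nonlinear, semidefinite, and complementarity constrained programs, however, have the form

$$f(x,p)=h(c(x,p)), \tag{1.2}$$

where $h$ is semialgebraic and the data $c$ are merely smooth. We prove the following (Theorem 4.2).

*Let $h$ be lower semicontinuous and definable, let $c$ be of class $C^{\lceil q\rceil}$ with $q>1$, and assume the qualification condition (4.1). If $f$ gives a fully stable $(q,s)$-minimum, then over every $C^{\lceil q\rceil}$ family of perturbations with $j$ parameters, the graph of the minimizer is locally a finite union of bi-Lipschitz images of compact subsets of $\mathbb R^j$.*

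Thus solution paths have finite length, solution surfaces have finite area, and the smoothness required does not grow with $j$. Theorem 4.1 gives the same structure under a growth condition alone, with neither tilt stability nor uniqueness. Both results come from Theorem 3.1, which applies to every set $Z=G^{-1}(S)$ with $S$ closed and definable, $G$ of class $C^q$, and

$$\operatorname{dist}(y,Z)\le L\operatorname{dist}(G(y),S)^{1/q}. \tag{1.3}$$

The smoothness threshold is exact: with $G\in C^{q-1,1}$ and $S=\{0\}$, every compact set satisfies (1.3) for a suitable $G$.

The closest earlier results are of three kinds. First, definable sets decompose into finitely many Lipschitz cells [16], but our sets are not definable in general. When $h$ is convex and all tilts are among the parameters, finite area can be deduced from the Minty parameterization of $\operatorname{gph}\partial f$ [19]. That argument does not apply to a prescribed tilt or to a general nonconvex $h$.

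Second, Thom [21] proved that the zero set of a $C^\infty$ mapping satisfying a Łojasiewicz inequality has a dense open set of smooth points. Bär [3] bounded the codimension-one measure of the zero set of a smooth function vanishing to finite order. Rebjock and Boumal [17] showed that the minimizers of a $C^2$ function with quadratic growth form a manifold. Theorem 3.1 controls the whole set, including its singular part, for every order and codimension.

Third, Ghisi and Gobbino [8] and Parusiński and Rainer [14, 15] obtained Sobolev and $BV$ estimates for roots of polynomials with smooth coefficients. Their Sobolev exponents are below $2$, which does not bound the area of the graph of a complex root depending on several parameters. Corollary 3.2 gives such a bound.

The replacement of smooth data by Taylor polynomials follows Yomdin [22]. Approximation by model sets at each scale is known to give dimension bounds [2], but it does not give finite measure. Our main observation is that around each point of $Z$ a *single* definable set approximates $Z$ at *all* small scales, so the blow-ups at that point change only boundedly many times. This takes the place of the monotonicity formulas in the quantitative stratification of Cheeger and Naber [4] and Naber and Valtorta [13], from which we borrow the idea of counting exceptional scales. The charts are then built by a stopping time argument in the spirit of David and Semmes [5].

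Unlike those of [23], our results are finite dimensional. The pieces we obtain are compact sets, and we do not claim that their charts can be glued into one homeomorphism.

Section 2 recalls the facts on definable sets that we use. Section 3 proves the structure theorem for sets with a Hölder error bound. Section 4 applies it to stable minima and shows that the assumptions are needed.

## 2. Preliminaries

Norms on finite dimensional spaces are Euclidean. We write $B(z,r)$ and $B[z,r]$ for open and closed balls, $B$ for the closed unit ball, and $\mathcal H^k$ for Hausdorff measure. Projections are orthogonal. For limiting normals, the horizon subdifferential $\partial^\infty h$, and convergence of sets, see [19].

Fix an o-minimal structure on the real field [6]; *definable* means definable in this structure. Semialgebraic sets and functions are always definable. A family $\{A_b\}$ of sets is definable if $\{(b,y):y\in A_b\}$ is, and a family of functions is definable if the family of their graphs is. The first lemma follows from the monotonicity and cell decomposition theorems [6].

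**LEMMA 2.1.** (i) *In a definable family of functions $(0,+\infty)\to[0,1]$, the total variation is uniformly bounded.*

(ii) *A definable set of dimension $k$ contains a $k$-dimensional $C^1$ submanifold.*

The second lemma is the theorem on Hausdorff limits [7, 11].

**LEMMA 2.2.** *Consider a definable family of nonempty compact subsets of a bounded set. The Hausdorff limits of sequences of its members all belong to one definable family. A limit of members of dimension at most $j$ has dimension at most $j$.*

We also use two facts on topological dimension [9]. It does not exceed Hausdorff dimension. It is at most $d$ for a compact metric space that admits a continuous map into $\mathbb R^d$ with finite fibers.

## 3. Sets with a Hölder error bound

Let $U\subset\mathbb R^N$ be open and $S\subset\mathbb R^m$ be nonempty and definable. Let $G=(G_1,\dots,G_m)$ with $G_j\in C^{q_j}(U)$, where the $q_j$ are positive integers. Put

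$$[w]:=\max_j|w_j|^{1/q_j},\qquad \Delta(w):=\inf_{w'\in S}[w-w'],\qquad Z:=\{y\in U:\Delta(G(y))=0\}.$$

Then $|\Delta(w)-\Delta(w')|\le[w-w']$, and so $Z$ is closed in $U$.

**DEFINITION 3.1.** *The set $Z$ has a smooth Hölder error bound if it is nonempty and, for each of its points, there is $L>0$ such that*

$$\operatorname{dist}(y,Z)\le L\,\Delta(G(y)) \tag{3.1}$$

*for all $y$ near that point.*

If $S$ is closed and all $q_j=q$, this is (1.3). We assume (3.1) up to the end of the proof of Theorem 3.1.

For $z\in Z$ and $r>0$, define the *blow-up*

$$D_{z,r}(v):=r^{-1}\operatorname{dist}(z+rv,Z),\qquad v\in B.$$

It is $1$-Lipschitz, vanishes at $0$, and is continuous in $r$ for the supremum norm $\|\cdot\|$. Moreover,

$$\|D_{z,r}-D_{z',r}\|\le|z-z'|/r,\qquad D_{z,sr}(v)=s^{-1}D_{z,r}(sv)\quad(0<s\le1). \tag{3.2}$$

For compact $K\subset Z$, let $\mathcal W(K)$ be the set of uniform limits of sequences $D_{z_i,r_i}$ with $z_i\in K$ and $r_i\to0$. By the Arzelà–Ascoli theorem, $\mathcal W(K)$ is compact, and each of its neighborhoods contains all $D_{z,r}$ with $z\in K$ and $r$ small. Let $\mathcal W$ be the union of all the $\mathcal W(K)$. Passing to the limit with nearest points gives

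$$P(v)=\operatorname{dist}(v,P^{-1}(0))\qquad\forall P\in\mathcal W,\ |v|\le1/2. \tag{3.3}$$

An interval $[a,b]\subset(0,+\infty)$ is an *$\varepsilon$-jump at $z$* if $\|D_{z,a}-D_{z,b}\|>\varepsilon$. Let $J_\varepsilon(z,r)$ be the supremum of the number of $\varepsilon$-jumps at $z$ that lie in $(0,r]$ and have disjoint interiors.

**LEMMA 3.1.** (i) *The functions in $\mathcal W$ belong to one definable family.*

(ii) *For every compact $K\subset Z$ and $\varepsilon>0$, there is $r_1>0$ with $\sup_{z\in K}J_\varepsilon(z,r_1)<+\infty$.*

*Proof.* Choose $L$ so that (3.1) holds near $K$, and let $\eta>0$. Let $T_z$ be the mapping whose $j$th component is the Taylor polynomial of $G_j$ of degree $q_j$ at $z$. For small $r_1$, Taylor's formula gives

$$[G(y)-T_z(y)]\le\frac{\eta}{4L}|y-z|\qquad\forall z\in K,\ y\in B[z,2r_1].$$

Put

$$Y_z:=\Big\{y\in B[z,2r_1]:\ \Delta(T_z(y))\le\frac{\eta}{4L}|y-z|\Big\}.$$

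Regarding $z$, $r_1$, $\eta/L$, and the coefficients of $T_z$ as parameters, we see that these sets belong to a definable family independent of $K$ and $\eta$.

The set $Y_z$ contains $Z\cap B[z,2r_1]$. By (3.1), each $y'\in Y_z$ satisfies $\operatorname{dist}(y',Z)\le\eta|y'-z|/2$. In computing the distance from $y\in B[z,r_1]$ to $Z$ or to $Y_z$, only points within $2|y-z|$ of $z$ matter. Hence the functions $F_{z,r}(v):=r^{-1}\operatorname{dist}(z+rv,Y_z)$ on $B$ satisfy

$$\|D_{z,r}-F_{z,r}\|\le\eta\qquad\forall z\in K,\ r\in(0,r_1]. \tag{3.4}$$

Since $\eta$ is arbitrary, each $P\in\mathcal W$ is a uniform limit of members of one definable family of continuous functions $B\to[0,1]$. Lemma 2.2, applied to their graphs, proves (i).

For (ii), take $\eta=\varepsilon/8$ and a finite $\varepsilon/8$-net of $B$. If $[a,b]\subset(0,r_1]$ is an $\varepsilon$-jump at $z$, then (3.4) gives $|F_{z,a}(v)-F_{z,b}(v)|>\varepsilon/2$ for some $v$ in the net. By Lemma 2.1(i), the variation of $r\mapsto F_{z,r}(v)$ is bounded independently of $z$ and $v$. This bounds the number of jumps. ∎

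By Lemma 3.1(i), we may define

$$k:=\max_{P\in\mathcal W}\dim Z(P),\qquad\text{where } Z(P):=\{v\in B(0,1):P(v)=0\}. \tag{3.5}$$

This number will turn out to be the topological dimension of $Z$.

**LEMMA 3.2.** *For each $P\in\mathcal W$ there are $\varepsilon_P\in(0,1/2]$ and a subspace $V_P$ of dimension at most $k$, with projection $\pi_P$, having the following property. Let $z,z'\in Z$ and $0<|z-z'|\le\varepsilon_Pr$. Suppose that*

$$\|D_{z,t}-P\|\le\varepsilon_P\qquad\forall t\in[\,|z-z'|,r\,], \tag{3.6}$$

*and that either $\dim V_P=k$ or (3.6) also holds with $D_{z',t}$ in place of $D_{z,t}$. Then*

$$|\pi_P(z-z')|\ge|z-z'|/2.$$

*Moreover, if $P$ is positively homogeneous and $\dim V_P=k$, then $P^{-1}(0)=V_P\cap B$.*

*Proof.* Let $V_P$ be the span of the unit vectors $e$ such that $P(v+\tau e)=P(v)$ whenever $|v|\le1/2$ and $0\le\tau\le1/2$. Using a basis of such vectors, we get $P(v+w)=P(v)$ for all small $v$ and all small $w\in V_P$. Since $P(0)=0$, (3.5) gives $\dim V_P\le k$.

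If $\dim V_P=k$ and $e\notin V_P$ is a unit vector, then $P$ cannot vanish on the whole segment $[0,e/2]$, because $Z(P)$ would then have dimension at least $k+1$. This proves the last assertion.

For unit vectors $e$, put

$$a(e):=\begin{cases}\max\{|P(v+\tau e)-P(v)|:\ |v|\le\frac12,\ 0\le\tau\le\frac12\}&\text{if }\dim V_P<k,\\ \max\{P(\tau e):\ 0\le\tau\le\frac12\}&\text{if }\dim V_P=k.\end{cases}$$

The function $a$ is continuous and positive off $V_P$. Choose $\varepsilon_P$ so that $a(e)>2\varepsilon_P$ whenever $|\pi_Pe|\le1/2$.

Now let $e=(z'-z)/|z'-z|$. For $\tau\in[\varepsilon_P,1/2]$, the scale $t=|z-z'|/\tau$ lies in the range of (3.6), and

$$D_{z,t}(v+\tau e)=D_{z',t}(v)\quad(|v|\le1/2),\qquad D_{z,t}(\tau e)=0.$$

For $\tau<\varepsilon_P$ we use the Lipschitz continuity of $P$. For either value of $\dim V_P$ we obtain $a(e)\le2\varepsilon_P$, and so $|\pi_Pe|>1/2$. ∎

Cover $\mathcal W(K)$ by finitely many open balls with centers $P$ and radii $\varepsilon_P/2$. This yields $\varepsilon_K,r_K>0$ such that, for all $z_0\in K$ and $r\le r_K$,

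$$\text{some }P\in\mathcal W\text{ satisfies }\ \|D_{z_0,r}-P\|\le\varepsilon_P/2\ \text{ and }\ 8\varepsilon_K\le\varepsilon_P. \tag{3.7}$$

Every blow-up within $4\varepsilon_K$ of $D_{z_0,r}$ is then within $\varepsilon_P$ of $P$.

Call $\psi:E\to\mathbb R^k$ a *$C$-chart* if $C^{-1}|z-z'|\le|\psi(z)-\psi(z')|\le|z-z'|$ for all $z,z'\in E$.

**PROPOSITION 3.1.** *Every compact $K\subset Z$ is a finite union of compact sets, each bi-Lipschitz homeomorphic to a subset of $\mathbb R^k$.*

*Proof.* Put $\varepsilon:=\varepsilon_K$, and take $r_1\le r_K$ as in Lemma 3.1(ii). We prove the following statement by induction on $\nu\ge0$.

$(H_\nu)$ *There is $C_\nu$ such that, if $E\subset K$, $0<r\le r_1$, $\operatorname{diam}E\le\varepsilon r$, and $J_\varepsilon(z,r)<\nu$ for all $z\in E$, then $E$ is a union of at most $C_\nu$ sets having $C_\nu$-charts.*

This suffices, since $J_\varepsilon(\cdot,r_1)$ is bounded on $K$, the set $K$ is a finite union of sets of diameter at most $\varepsilon r_1$, and charts extend to closures. In $(H_0)$ the set $E$ is empty. Assume $(H_{\nu-1})$, and let $E\ne\emptyset$ be as in $(H_\nu)$.

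*Step 1: the stopping scale.* Fix $z_0\in E$ and take $P$ from (3.7). By (3.2), $\|D_{z,r}-D_{z_0,r}\|\le\varepsilon$ on $E$. With $\sup\emptyset=0$, define

$$s(z):=\sup\{t\in(0,r]:\|D_{z,t}-D_{z_0,r}\|>4\varepsilon\},\qquad \sigma(z):=\sup_{z'\in E}\big(\varepsilon s(z')-|z-z'|\big).$$

The function $\sigma$ is $1$-Lipschitz and $0\le\varepsilon s\le\sigma\le\varepsilon r$. For distinct $z,z'\in E$, condition (3.6) holds whenever $|z-z'|\ge s(z)$.

Suppose that $\sigma(z)>0$. There are $z'\in E$ and $t\le r$ such that

$$\|D_{z',t}-D_{z_0,r}\|>4\varepsilon\quad\text{and}\quad\varepsilon t-|z-z'|>\sigma(z)/2.$$

Then $t\ge\sigma(z)$, and (3.2) shows that $[t,r]$ is an $\varepsilon$-jump at $z$. Hence

$$J_\varepsilon(z,\sigma(z))<\nu-1\qquad\text{whenever }\sigma(z)>0. \tag{3.8}$$

*Step 2: a chart above the stopping scale.* Define a $2$-Lipschitz map $\Phi:E\to\mathbb R^k$ by

$$\Phi(z):=\pi_Pz\ \text{ if }\dim V_P=k,\qquad\Phi(z):=(\pi_Pz,\sigma(z))\ \text{ if }\dim V_P<k.$$

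Let $z\ne z'$ be points of $E$, labeled so that $\sigma(z)\le\sigma(z')$. Call the pair *close* if

$$\sigma(z)>\varepsilon\sigma(z')/2\quad\text{and}\quad|z-z'|<\sigma(z')/\varepsilon.$$

We claim that every pair which is not close satisfies

$$|z-z'|\ge\sigma(z')/2\quad\text{and}\quad|\Phi(z)-\Phi(z')|\ge\varepsilon|z-z'|/2. \tag{3.9}$$

If $|z-z'|\ge\sigma(z')/\varepsilon$, then $|z-z'|\ge\max\{s(z),s(z')\}$, and Lemma 3.2 gives (3.9). Otherwise $\sigma(z)\le\varepsilon\sigma(z')/2$, and so

$$|z-z'|\ge\sigma(z')-\sigma(z)\ge\sigma(z')/2\ge\sigma(z)/\varepsilon\ge s(z).$$

If $\dim V_P=k$, Lemma 3.2 applies again. If $\dim V_P<k$, the last coordinate of $\Phi$ gives $|\Phi(z)-\Phi(z')|\ge\sigma(z')/2\ge\varepsilon|z-z'|/2$. The claim follows.

*Step 3: inserting the finer charts.* For each $i\in\mathbb Z$, tile $\mathbb R^N$ by half-open cubes of diameter $\varepsilon2^i/48$. Their nonempty intersections with $\{z\in E:2^i\le\sigma(z)<2^{i+1}\}$ will be called *cells*. By (3.8) and $(H_{\nu-1})$ with $r=2^i$, each cell splits into at most $C_{\nu-1}$ pieces having $C_{\nu-1}$-charts. Number the pieces of each cell.

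Call two distinct cells adjacent if some close pair has one point in each. The number of cells adjacent to a given cell is bounded in terms of $\varepsilon$ and $N$. We can therefore color the cells with a bounded number of colors so that adjacent cells have different colors.

Fix a color and an index $l$. Let $E'$ be the union of $\{\sigma=0\}$ and the $l$th pieces of all cells of this color. Boundedly many such sets cover $E$. In each piece $Q$ of $E'$, with chart $\psi_Q$, choose a point $z_Q$. Define

$$\Psi:=\Phi\ \text{ on }\{\sigma=0\},\qquad\Psi(z):=\Phi(z_Q)+\psi_Q(z)-\psi_Q(z_Q)\ \text{ on }Q.$$

Then $|\Psi-\Phi|\le\varepsilon\sigma/16$ on $E'$. Two distinct points of $E'$ that do not lie in the same piece are not close. For such points, (3.9) gives

$$\frac\varepsilon4|z-z'|\le|\Psi(z)-\Psi(z')|\le3|z-z'|.$$

On a single piece, $\Psi$ is a translate of $\psi_Q$. Thus $\Psi/3$ is a $\max\{12/\varepsilon,3C_{\nu-1}\}$-chart of $E'$, and $(H_\nu)$ holds. ∎

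We next show that $Z$ itself attains the dimension $k$.

**PROPOSITION 3.2.** *The set $Z$ contains a bi-Lipschitz image of a $k$-dimensional ball.*

*Proof.* We may assume $k\ge1$. For a continuous function $D$ on $B$, put

$$\beta(D):=\min_{\dim V=k}\ \max_{V\cap B}D,$$

where $V$ ranges over linear subspaces. The functional $\beta$ is $1$-Lipschitz, and $\beta(D_{z,sr})\le\beta(D_{z,r})/s$ for $0<s\le1$.

*Step 1: improving a small value of $\beta$.* There is $\theta_0\in(0,1]$ such that

$$P\in\mathcal W,\ \ \beta(P)\le\theta_0\quad\Longrightarrow\quad\dim Z(P)=k. \tag{3.10}$$

Otherwise there are $P_i\in\mathcal W$ with $\beta(P_i)\to0$ for which the sets $P_i^{-1}(0)\cap B[0,1/2]$ have dimension less than $k$. By (3.3), a Hausdorff limit of these sets contains a $k$-dimensional ball. This contradicts Lemmas 3.1(i) and 2.2.

We also have the following fact.

$(*)$ *If $D_{z_i,r_i}\to P\in\mathcal W$ and $\dim Z(P)=k$, then for each $\theta>0$ and all large $i$, the ball $B[z_i,r_i]$ contains a ball $B[z',r']$ with $z'\in Z$ and $\beta(D_{z',r'})<\theta$.*

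Indeed, take a point $v_0$ of a $k$-dimensional $C^1$ submanifold of $Z(P)$. For small $\rho$ we have $\beta(P(v_0+\rho\,\cdot)/\rho)<\theta$. Choose $z_i'\in Z$ with $(z_i'-z_i)/r_i\to v_0$. Then $D_{z_i',\rho r_i}\to P(v_0+\rho\,\cdot)/\rho$, which proves $(*)$.

*Step 2: points where $\beta$ is small at arbitrarily small scales.* Take a compact $K_0\subset Z$ such that the maximum in (3.5) is attained in $\mathcal W(K_0)$. Take a bounded open set $O\supset K_0$ with $\overline O\subset U$. Put $K:=Z\cap\overline O$, $\varepsilon:=\min\{\varepsilon_K,\theta_0/640\}$, and

$$R:=\Big\{z\in Z\cap O:\ \liminf_{r\to0}\beta(D_{z,r})\le\varepsilon\Big\}.$$

We claim that there is $r_2>0$ such that

$$z\in Z,\ \ r\le r_2,\ \ B[z,r]\subset O,\ \ \beta(D_{z,r})\le\theta_0\quad\Longrightarrow\quad R\cap B[z,r]\ne\emptyset. \tag{3.11}$$

By (3.10), $(*)$, and compactness, for small $r_2$ every such ball contains a ball $B[z',r']$ with $z'\in Z$ and $\beta(D_{z',r'})<\theta_0\varepsilon/2$. The ball $B[z',\varepsilon r'/2]$ again satisfies the hypotheses of (3.11). Each of its points $z''\in Z$ has $\beta(D_{z'',r'})\le\varepsilon$, by (3.2). Repeating this construction gives nested balls that shrink to a point of $R$, and (3.11) follows. By $(*)$ and the choice of $K_0$, the set $R$ is nonempty.

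*Step 3: a region without jumps.* Take $r_1\le r_K$ as in Lemma 3.1(ii), and let $z_*$ maximize $J_\varepsilon(\cdot,r_1)$ over $R$. A largest system of jumps at $z_*$ lies in $[r_3,r_1]$ for some $r_3\in(0,r_1]$. The same intervals are jumps at all nearby points. By maximality, the points of $R$ near $z_*$ have no $\varepsilon$-jump in $(0,r_3]$.

Choose $r\le\min\{r_2,r_3\}$ and a $k$-dimensional subspace $V$ such that $D_{z_*,r}\le2\varepsilon$ on $V\cap B$. Let $R_0$ be the intersection of $R$ with a sufficiently small open ball about $z_*$. Then

$$\|D_{z,t}-D_{z_*,r}\|\le2\varepsilon\quad\text{and}\quad D_{z,t}\le4\varepsilon\ \text{ on }V\cap B\qquad\forall z\in R_0,\ t\le r. \tag{3.12}$$

By (3.7) and Lemma 3.2, there is a projection $\pi$ of rank at most $k$ such that

$$|\pi(z-z')|\ge|z-z'|/2\qquad\forall z,z'\in\overline{R_0}. \tag{3.13}$$

*Step 4: the projection covers a ball.* Let $z\in R_0$ be near $z_*$, and let $w\in V$ be small and nonzero. Apply (3.12) with $t=2|w|$. It gives $z'\in Z$ with $|z'-z-w|\le8\varepsilon|w|$, and it shows that $\beta(D_{z',|w|/40})\le640\varepsilon\le\theta_0$. By (3.11), there is $z''\in R_0$ with

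$$|z''-z-w|\le|w|/20. \tag{3.14}$$

Together, (3.13) and (3.14) give $|\pi w|\ge|w|/3$. Hence $\pi$ has rank $k$ and maps $V$ onto its range.

Let $y$ be a point of that range near $\pi z_*$. Starting from $z_*$, construct points $z_i\in R_0$ as follows. Choose $w\in V$ with $\pi w=y-\pi z_i$, and let $z_{i+1}$ be the point given by (3.14), stopping if $w=0$. Then

$$|y-\pi z_{i+1}|\le\tfrac3{20}|y-\pi z_i|,\qquad|z_{i+1}-z_i|\le4|y-\pi z_i|.$$

The sequence stays near $z_*$ and converges to a point of $\overline{R_0}\subset Z$ that projects to $y$. So $\pi(\overline{R_0})$ contains a $k$-dimensional ball, and (3.13) completes the proof. ∎

**THEOREM 3.1.** *Let $Z$ have a smooth Hölder error bound, and let $k$ be its topological dimension. Then the following assertions hold.*

(i) *Every compact $K\subset Z$ is a finite union of bi-Lipschitz images of compact subsets of $\mathbb R^k$.*

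(ii) *The Hausdorff dimension of $Z$ is $k$, and $\mathcal H^k(Z)>0$. For each compact $K\subset Z$ there is $C$ such that $\mathcal H^k(K\cap B[y,r])\le Cr^k$ for all $y$ and $r>0$.*

(iii) *At every $z\in Z$, the sets $(Z-z)/r$ converge as $r\downarrow0$ to a definable cone. This cone is a $k$-dimensional subspace for all $z$ outside countably many Lipschitz graphs over subspaces of dimension less than $k$.*

*Proof.* By Proposition 3.1, the Hausdorff dimension of $Z$ is at most the number (3.5). By Proposition 3.2, its topological dimension is at least that number. The three numbers therefore coincide, and (i) and (ii) follow from the two propositions.

Lemma 3.1(ii), applied for every $\varepsilon$, shows that $P_z:=\lim_{r\downarrow0}D_{z,r}$ exists. It is definable by Lemma 3.1(i) and positively homogeneous by (3.2). Convergence of distance functions is equivalent to convergence of sets, which gives the first part of (iii). If $\dim V_{P_z}=k$, the cone is $V_{P_z}$ by Lemma 3.2.

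The remaining functions $P_z$ are covered by countably many open balls with centers $P$ among them and radii $\varepsilon_P$. Hence each remaining point $z$ lies in one of the countably many sets

$$\{z\in Z:\ \|D_{z,t}-P\|\le\varepsilon_P\ \ \forall t\le1/i\},\qquad i\in\mathbb N,\quad\dim V_P<k.$$

By Lemma 3.2, each subset of such a set with diameter at most $\varepsilon_P/i$ lies on a Lipschitz graph over $V_P$. ∎

**COROLLARY 3.1.** *Let $\varphi\in C^q(U)$ have a nonempty set $Z$ of minimizers, and suppose that $\varphi-\min\varphi\ge\kappa\operatorname{dist}(\cdot,Z)^q$ near $Z$ for some $\kappa>0$. Then the conclusions of Theorem 3.1 hold for $Z$. In particular, if $Z$ is totally disconnected, then it is discrete.*

*Proof.* Take $G=\varphi$ and $S=\{\min\varphi\}$. If $Z$ is totally disconnected, then $k=0$ by Proposition 3.2. ∎

**COROLLARY 3.2.** *Let $\Omega\subset\mathbb R^d$ be open and $a_1,\dots,a_q\in C^q(\Omega,\mathbb C)$. Every compact subset of*

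$$Z=\{(p,\zeta)\in\Omega\times\mathbb C:\ \zeta^q+a_1(p)\zeta^{q-1}+\dots+a_q(p)=0\}$$

*is a finite union of bi-Lipschitz images of compact subsets of $\mathbb R^d$, and so has finite $\mathcal H^d$ measure.*

*Proof.* Let $G(p,\zeta)$ denote the polynomial. Factoring it gives $\operatorname{dist}((p,\zeta),Z)^q\le|G(p,\zeta)|$. The projection $Z\to\Omega$ has finite fibers, so $k\le d$. ∎

## 4. Stable minima of composite problems

Let $f$ be given by (1.2), where $h:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and definable and $c:\mathbb R^n\times\mathbb R^d\to\mathbb R^l$ is at least $C^1$. Put $\bar c:=c(\bar x,\bar p)$ and $A:=\nabla_xc(\bar x,\bar p)$. We assume that $h(\bar c)$ is finite and that

$$y\in\partial^\infty h(\bar c),\quad A^{\top}y=0\quad\Longrightarrow\quad y=0. \tag{4.1}$$

This is the Mangasarian–Fromovitz condition for nonlinear programs and Robinson's condition for conic programs. It holds automatically when $h$ is locally Lipschitz.

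The next lemma is a form of the well-known stability of metric regularity. We include its short proof.

**LEMMA 4.1.** *There are $\Lambda\ge1$ and $\varepsilon>0$ with the following property. Let $(w,\alpha)\in\operatorname{epi}h$ lie within $\varepsilon$ of $(\bar c,h(\bar c))$, and let $0<e\le\varepsilon$. Let $g$ be a $C^1$ mapping with $|g(x)-w|\le e$ and $|\nabla g-A|\le\varepsilon$ on $B[x,2\Lambda e]$. Then there is $x'$ such that*

$$|x'-x|\le\Lambda e\quad\text{and}\quad h(g(x'))\le\alpha+\Lambda e.$$

*Proof.* By (4.1) and the closedness of the limiting normal cone mapping, there is $\delta\in(0,1)$ such that $|(\tilde A^{\top}y,\tau)|>\delta$ whenever $|\tilde A-A|\le\delta$ and $(y,\tau)$ is a unit normal to $\operatorname{epi}h$ at a point within $\delta$ of $(\bar c,h(\bar c))$. Put $\Lambda:=1/\delta$, and minimize

$$\operatorname{dist}\big((g(x'),\alpha'),\operatorname{epi}h\big)+\delta\,|(x',\alpha')-(x,\alpha)|$$

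over the closed ball of radius $2\Lambda e$ about $(x,\alpha)$. The value at the center is at most $e$, so a minimizer $(x',\alpha')$ lies within $\Lambda e$ of the center.

Suppose that the first term is positive at $(x',\alpha')$. A nearest point of $\operatorname{epi}h$ then carries a unit normal $(y,\tau)$ pointing toward $(g(x'),\alpha')$, and minimality gives $|(\nabla g(x')^{\top}y,\tau)|\le\delta$. For small $\varepsilon$ this contradicts the choice of $\delta$. Hence $h(g(x'))\le\alpha'\le\alpha+\Lambda e$. ∎

Fix $r_0>0$, and put

$$\mu(p):=\min_{x\in B[\bar x,r_0]}f(x,p),\qquad M(p):=\operatorname*{arg\,min}_{x\in B[\bar x,r_0]}f(x,p).$$

**THEOREM 4.1.** *Let $h$ be lower semicontinuous and definable, let $c$ be of class $C^q$ for a positive integer $q$, and let (4.1) hold. Suppose that $\bar x\in M(\bar p)$ and that, for some $\kappa>0$,*

$$\kappa\operatorname{dist}(x,M(p))^q\le f(x,p)-\mu(p)\qquad\text{for all }(x,p)\text{ near }(\bar x,\bar p). \tag{4.2}$$

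*Then, for some open neighborhood $U$ of $(\bar x,\bar p)$, the set $Z=\{(x,p)\in U:x\in M(p)\}$ has a smooth Hölder error bound. Consequently, all the conclusions of Theorem 3.1 hold for $Z$.*

*Proof.* Lower semicontinuity gives $\liminf_{p\to\bar p}\mu(p)\ge\mu(\bar p)$. Lemma 4.1, applied to $c(\cdot,p)$ at $\bar x$, gives points $x_p\to\bar x$ with $\limsup_{p\to\bar p} f(x_p,p)\le\mu(\bar p)$. Together with (4.2), this shows that

$$\mu(p)\to h(\bar c)\quad\text{and}\quad\operatorname{dist}(\bar x,M(p))\to0\qquad\text{as }p\to\bar p. \tag{4.3}$$

Let $T_{\xi,p}$ be the Taylor polynomial of degree $q-1$ of $y\mapsto c(\xi+y,p)$ at $0$, and let $G(\xi,p)$ be the list of its coefficients. A coefficient of order $i$ is of class $C^{q-i}$, and we give it the exponent $q_j=q-i$ in the definition of $[\,\cdot\,]$. Let $H$ be the homogeneous term of degree $q$ in the Taylor expansion of $y\mapsto c(\bar x+y,\bar p)$.

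Fix a small $\eta\in(0,1)$, depending only on $\Lambda,\kappa,n,l,q$ as specified below. Then choose a small $\rho>0$, and finally a small open neighborhood $\Pi$ of $\bar p$. Put $U:=B(\bar x,\rho)\times\Pi$. We may arrange that, for all $(\xi,p)\in U$ and $|y|\le3\rho$,

$$|c(\xi+y,p)-T_{\xi,p}(y)-H(y)|\le\eta|y|^q\quad\text{and}\quad\operatorname{dist}(\xi,M(p))\le2\rho. \tag{4.4}$$

By (4.3) and continuity, the smallness conditions of Lemma 4.1 hold in each application below, and all points obtained lie in $B[\bar x,r_0]$ and in the range of (4.2).

Let $S$ be the set of polynomial mappings $T$ of degree less than $q$ such that

$$h(T(y)+H(y))\ge h(T(0))-\Lambda\eta|y|^q\qquad\forall y\in B[0,3\rho].$$

This set is definable. Since each $M(p)$ is closed, it suffices to prove that, on $U$,

$$\xi\in M(p)\ \Longrightarrow\ T_{\xi,p}\in S,\qquad\text{and}\qquad\eta\operatorname{dist}(\xi,M(p))\le\Delta(G(\xi,p)). \tag{4.5}$$

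First let $\xi\in M(p)$, and suppose that the inequality defining $S$ fails for $T_{\xi,p}$ at some $y$. Then $y\ne0$. Put $e:=\eta|y|^q$ and $w:=T_{\xi,p}(y)+H(y)$. Choose $\alpha\ge h(w)$ slightly smaller than $\mu(p)-\Lambda e$. By (4.4), Lemma 4.1 applies to $c(\cdot,p)$ at $\xi+y$. It gives $x'$ with $f(x',p)\le\alpha+\Lambda e<\mu(p)$, which is impossible.

Next let $\xi\notin M(p)$. Let $x$ be a point of $M(p)$ nearest to $\xi$, and put $y_0:=x-\xi$. Suppose that some $T\in S$ satisfies $[T-T_{\xi,p}]\le\eta|y_0|$. The coefficients of order $i$ of these two polynomials then differ by at most $\eta|y_0|^{q-i}$. Put $g:=T+H$. By (4.4),

$$|g(0)-c(\xi,p)|\le e\quad\text{and}\quad|g(y_0)-c(x,p)|\le e,\qquad e:=C_0\eta|y_0|^q,$$

where $C_0\ge2^q$ depends only on $n,l,q$. For small $\eta$ we have $\Lambda e\le|y_0|/2$.

Apply Lemma 4.1 to $g$ at $y_0$, with $(w,\alpha)=(c(x,p),\mu(p))$. We obtain $y'$ with $|y'|\le\frac32|y_0|\le3\rho$ and $h(g(y'))\le\mu(p)+\Lambda e$. Since $T\in S$, it follows that

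$$h(g(0))\le\mu(p)+2\Lambda e.$$

Now apply Lemma 4.1 to $c(\cdot,p)$ at $\xi$, with $(w,\alpha)=(g(0),\mu(p)+2\Lambda e)$. We obtain $x'$ with $|x'-\xi|\le|y_0|/2$ and $f(x',p)\le\mu(p)+3\Lambda e$. Since $\operatorname{dist}(x',M(p))\ge|y_0|/2$, condition (4.2) gives

$$\kappa\,2^{-q}|y_0|^q\le3\Lambda C_0\eta|y_0|^q.$$

This is false for small $\eta$, and so (4.5) holds. ∎

We now return to the problems $\mathcal P(u,p)$.

**THEOREM 4.2.** *Let $q>1$ and $s>0$ be real numbers. Let $h$ be lower semicontinuous and definable, let $c$ be of class $C^{\lceil q\rceil}$, and let (4.1) hold. Suppose that $f=h\circ c$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar u,\bar p)$. Let $t\mapsto(u(t),p(t))$ be a $C^{\lceil q\rceil}$ mapping on $\mathbb R^j$ with value $(\bar u,\bar p)$ at $0$, and put $x(t):=M_r(u(t),p(t))$. Then there is a closed ball $W$ about $0$ such that the following assertions hold.*

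(i) *There are finitely many compact sets $A_i\subset\mathbb R^j$ and homeomorphisms $\varphi_i:A_i\to W_i$, with $\bigcup_iW_i=W$, such that each mapping $(\varphi_i,x\circ\varphi_i)$ is bi-Lipschitz. In particular, $\varphi_i$ and $x\circ\varphi_i$ are Lipschitz.*

(ii) *The graph of $x$ over $W$ has finite $\mathcal H^j$ measure. There is $C$ such that, for every $\delta\in(0,1)$, the ball $W$ splits into at most $C\delta^{-j}$ sets on each of which $x$ varies by at most $\delta$.*

(iii) *At every $t\in W$, the rescaled graphs of $x$ converge to a definable cone. In particular, $x$ is proto-differentiable at $t$.*

*Proof.* We first verify the growth condition. Let $(x,u,p)$ be near $(\bar x,\bar u,\bar p)$. Write $f_u:=f(\cdot,p)-\langle u,\cdot\rangle$ and, for small $v$, $x_v:=M_r(u+v,p)$. By (1.1), $|x_v-x_0|^{q-1}\le L|v|$. The minimality of $x_v$ and $x_0$ gives

$$f_u(x)-f_u(x_0)\ge f_u(x)-f_u(x_v)\ge\langle v,x-x_v\rangle.$$

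Take $v$ in the direction of $x-x_0$, with $|v|=(|x-x_0|/2)^{q-1}/L$. Then

$$f_u(x)-f_u(x_0)\ge(|x-x_0|/2)^q/L.$$

Locally, this implies growth of order $\lceil q\rceil$.

Apply Theorem 4.1 with $r_0=r/2$ to

$$\tilde h(w,a):=h(w)+a,\qquad\tilde c(x,t):=\big(c(x,p(t)),-\langle u(t),x\rangle\big).$$

Condition (4.1) persists because $\partial^\infty\tilde h=\partial^\infty h\times\{0\}$. By (1.1), $x$ is continuous near $0$, so its graph has topological dimension $j$ and is compact over a small ball $W$. Theorem 3.1 now gives (i) and (iii), and (ii) follows from (i). ∎

The graphs above need not be definable, even for $C^\infty$ data. For $f(x,p)=x^4/4-a(p)x$, the minimizer at zero tilt is $a(p)^{1/3}$. It has a vertical tangent at every simple zero of $a$, and these zeros may accumulate.

Our first example shows that the smoothness in Theorems 3.1 and 4.1 cannot be lowered.

*Example 4.1.* Let $q\ge2$ be an integer and $\Gamma\subset\mathbb R^n$ be nonempty and compact. Let $\delta_\Gamma$ be the regularized distance to $\Gamma$ [20, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,\Gamma)$, and its derivatives of order $i$ are $O(\operatorname{dist}(\cdot,\Gamma)^{1-i})$. Hence $G:=\delta_\Gamma^q$ is of class $C^{q-1,1}$ and satisfies (1.3) with $S=\{0\}$ and $Z=\Gamma$. Thus every compact set occurs at this smoothness.

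Uniqueness of the minimizer does not help. By Assouad's theorem [1], for some $n$ there is a curve $\gamma:[0,1]\to\mathbb R^n$ with $|\gamma(p)-\gamma(p')|$ comparable to $|p-p'|^{1/q}$. Let $\Gamma$ be its image. The function $\varphi:=\gamma^{-1}$ satisfies $|\varphi(x)-\varphi(x')|\le C|x-x'|^q$ on $\Gamma$. By Whitney's theorem [20, Chapter VI], it has a $C^{q-1,1}$ extension whose derivatives of orders $1,\dots,q-1$ vanish on $\Gamma$. Put

$$f(x,p):=\delta_\Gamma(x)^q+|\varphi(x)-p|.$$

This has the form (1.2) with $h(a,b)=a+|b|$, so (4.1) holds. If $x_1\in\Gamma$ is nearest to $x$, then $|\varphi(x)-\varphi(x_1)|\le C|x-x_1|^q$. Therefore, for $p\in[0,1]$,

$$|x-\gamma(p)|^q\le C'\big(|x-x_1|^q+|\varphi(x_1)-p|\big)\le C''f(x,p).$$

So (4.2) holds with $M(p)=\{\gamma(p)\}$. Yet the graph of $M$ over any subinterval has topological dimension $1$ and Hausdorff dimension $q$.

The last example shows that the definability of $h$ cannot be dropped, even under full stability.

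*Example 4.2.* Take $\gamma$ as above with $q=2$, scaled so that $|\gamma(p)-\gamma(p')|^2\le|p-p'|$. Put

$$f(x,p):=\max_{p'\in[0,1]}\big(|x-\gamma(p')|^2-|p-p'|\big).$$

The function $f(\cdot,p)-|\cdot|^2$ is convex, and $f(x,\cdot)$ is $1$-Lipschitz. Adding the quadratic growth inequalities at two minimizers gives (1.1) with $(q,s)=(2,1)$. With $h=f$ and $c$ the identity, (4.1) holds because $h$ is locally Lipschitz.

For $p\in[0,1]$ we have $f(x,p)\ge|x-\gamma(p)|^2$ and $f(\gamma(p),p)=0$. The minimizer at zero tilt is therefore $\gamma(p)$, and it traces a curve of Hausdorff dimension $2$.
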